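# A Short Proof of the Spectral Embedding Theorem for the Visual-Semantic Nuclear Norm Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Moreira, Marques, Costeira and Hauptmann introduced a nuclear norm loss whose minimizers are spectral embeddings of the labels. Their derivation first optimizes the singular vectors of the representation over a Stiefel manifold and then solves a KKT system for its singular values. In this paper, we prove their theorem with one chain of inequalities, using only the singular value decomposition, Cauchy–Schwarz and a tangent line. The idea is to work with the diagonal entries of $(X^\top X)^{1/2}$ in the basis of the labels, in place of the singular values of $X$. The equality case identifies all minimizers, and the argument also gives the exact range of hyperparameters for which the conclusion holds.

## 1 INTRODUCTION

In this paper, we give an elementary proof of the main theorem of Moreira et al. (2025). Consider $n$ images with label matrix $Y\in\mathbb R^{c\times n}$ and representation matrix $X\in\mathbb R^{d\times n}$. The theorem concerns the loss

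$$
l(X):=\|Z\|_*-\alpha\|X\|_*+\beta\|X\|_2^2,\qquad Z:=\begin{bmatrix}Y\\X\end{bmatrix},\tag{1}
$$

where $\|\cdot\|_*$ is the nuclear norm and $\|\cdot\|_2$ the spectral norm. For suitable $\alpha$ and $\beta$, it states that the minimizers are exactly the matrices of right singular vectors of $Y$, transposed, scaled by an explicit factor and embedded isometrically in $\mathbb R^d$. Those authors build their subspace representation of logical propositions on this result.

The obstacle is that $X^\top X$ need not commute with $Y^\top Y$. If $X$ is described by its SVD, one must find the best alignment of its singular vectors with those of $Y$, and then decide which other alignments tie with it.

In contrast, we never diagonalize $X$. We fix an eigenbasis of $Y^\top Y$ and read off the diagonal of $(X^\top X)^{1/2}$ in that basis. These numbers sum to $\|X\|_*$ and lie in $[0,\|X\|_2]$, and they also bound $\|Z\|_*$ from below. At the optimum each of them is an endpoint of this interval, which forces the off-diagonal entries to vanish.

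Our contributions are the following:

1. A short, self-contained proof of the theorem at full strength, including the absence of other minimizers (Theorem 3.2).
2. As a by-product, a necessary and sufficient condition on $\alpha$ and $\beta$ for its conclusion (Corollary 3.3).

## 2 RELATED WORK

**Nuclear Norm Losses** Qiu and Sapiro (2015) and Lezama et al. (2018) obtain orthogonal classes from the equality case of the subadditivity of the nuclear norm under concatenation. The loss (1), which also handles overlapping labels, is due to Moreira et al. (2025). Theirs is the only earlier proof of the theorem that we know. We keep its scalar ingredients: the numbers $\lambda_i$ below are its Lagrange multipliers, and our check of their sign is a rearrangement of theirs.

**Trace Norm Inequalities** Deleting the off-diagonal blocks of a matrix cannot increase its nuclear norm. This is the classical pinching inequality (Bhatia, 1997, 2000). Lemma 3.1 is its instance with $2\times1$ blocks, so we claim no novelty for it, although we include a direct proof. A related lower bound for concatenated matrices, in terms of the nuclear norms of the blocks, appears in Leibovich et al. (2020). Our contribution is to apply pinching to $(X^\top X)^{1/2}$ in the basis of the labels, which removes the alignment problem.

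## 3 MINIMIZING THE LOSS VIA DIAGONAL ENTRIES

### 3.1 Setting

We write $O(n)$ for the orthogonal group and $\mathrm{St}_c(\mathbb R^d)$ for the set of $d\times c$ matrices with orthonormal columns. Throughout, $d\ge c$, and $Y\in\mathbb R^{c\times n}$ has rank $c$ and SVD $U_Y\Sigma_YV_Y^\top$, with $V_Y\in\mathrm{St}_c(\mathbb R^n)$ and singular values $\mu_1\ge\dots\ge\mu_c>0$.

For $\alpha\ge0$ and $\beta>0$, let $t$ be the solution of

$$
\sum_{i=1}^c\frac{t}{\sqrt{\mu_i^2+t^2}}+2\beta t=\alpha c.\tag{2}
$$

The left side is continuous and strictly increasing, vanishes at $0$ and tends to infinity. Hence $t$ exists, is unique and nonnegative, and is positive exactly when $\alpha>0$.

### 3.2 Theoretical Guarantees

We need one matrix inequality (all proofs are in Appendix A).

**Lemma 3.1** (Diagonal bound). *For all $A,B\in\mathbb R^{n\times n}$,*

$$
\sum_{i=1}^n\sqrt{A_{ii}^2+B_{ii}^2}\;\le\;\left\|\begin{bmatrix}A\\B\end{bmatrix}\right\|_*.
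$$

It bounds the loss by a sum of scalar convex functions, whose tangent lines at $t$ yield the main result.

**Theorem 3.2** (Moreira et al., 2025, Theorem 3.3). *Suppose that $\beta>0$ and*

$$
\sqrt{\max\left\{0,\,1-\frac{4\beta^2\mu_c^2}{c^2}\right\}}\le\alpha<1.\tag{3}
$$

*Then*

$$
\operatorname*{arg\,min}_{X\in\mathbb R^{d\times n}}\,l(X)=\left\{\,t\,UV_Y^\top:\ U\in\mathrm{St}_c(\mathbb R^d)\right\}.\tag{4}
$$

The original statement also assumes $\beta<1$, which is not needed. Condition (3) can admit $\alpha=0$, a value that Moreira et al. exclude when defining the loss. In that case $t=0$ and the only minimizer is $X=0$, and our proof covers this as well.

The lower bound in (3) is used only to check a sign. Determining that sign exactly gives the following.

**Corollary 3.3** (Exact range). *For $0<\alpha<1$ and $\beta>0$, the identity (4) holds if and only if*

$$
\frac{2\beta\mu_c}{\sqrt{1-\alpha^2}}+\sum_{i=1}^c\frac{\mu_c}{\sqrt{(1-\alpha^2)\mu_i^2+\alpha^2\mu_c^2}}\;\ge\;c.\tag{5}
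$$

*In particular, it holds for all such $\alpha$ and $\beta$ when $\mu_1=\dots=\mu_c$.*

**Comparison with the Original Proof** Moreira et al. use a symmetry lemma, an alignment theorem over the Stiefel manifold (their Theorem 3.2), and a relaxed scalar problem with nine groups of KKT conditions. We use none of these results. The alignment step disappears, and the KKT system is replaced by a tangent line and a completed square.

The alignment step also has a gap as written. In its proof, $f(V_X)$ denotes $\|Z\|_*$ as a function of the right singular vectors of $X$, and $g(H)=\operatorname{Tr}\big((\Sigma_Y^2+H^\top\Sigma_X^2H)^{1/2}\big)$. The proof asserts that $\max_{\|H\|_2\le1}g(H)\le\min f$. However, for $\Sigma_X=\Sigma_Y=\operatorname{diag}(2,1)$ and $H$ the coordinate swap, $g(H)=2\sqrt5>3\sqrt2=f(V_Y)$.

The minimum value they claim for $f$ is nevertheless correct. It follows from the majorization inequality of Fan (1949) for the eigenvalues of a sum, together with the concavity of the square root. A proof repaired in this way still needs the scalar optimization, and a separate equality analysis to exclude other minimizers. Our argument needs no majorization, and reads its equality case off the diagonal.

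**Comparison with the Original Hypothesis** Deleting the sum from (5) gives exactly the lower bound in (3), and the difference matters in practice. For CIFAR-10, Moreira et al. report $\alpha=0.999$, $\beta=0.01$ and batches of size $512$. One-hot labels give $\mu_c^2\le512/10$, so $2\beta\mu_c<0.15$, while $c\sqrt{1-\alpha^2}>0.44$. Thus (3) fails. A class-balanced batch has equal $\mu_i$, however, so Corollary 3.3 shows that (4) still holds for it.

## 4 CONCLUSION

We proved the spectral embedding theorem for the loss (1) by replacing the singular values of the representation with diagonal entries in the basis of the labels. One chain of inequalities gives the minimum, all minimizers and a sufficient condition on the hyperparameters that turns out to be necessary.

**Limitations and Future Work** Like the original theorem, our results concern global minimizers over a free matrix $X$. They do not address the expressivity of an encoder or the convergence of stochastic training. We have also not described the minimizers when (5) fails.

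## A Proofs

### A.1 Proof of Lemma 3.1

The left side is a seminorm of the stacked matrix. By the SVD and the triangle inequality, it suffices to bound it by $1$ on matrices $\begin{bmatrix}a\\b\end{bmatrix}w^\top$ with $\|a\|^2+\|b\|^2=\|w\|^2=1$. On such a matrix it equals $\sum_i|w_i|\sqrt{a_i^2+b_i^2}$, which is at most $1$ by Cauchy–Schwarz. ∎

### A.2 Proof of Theorem 3.2

**Slopes.** For $i\le c$, define the strictly convex function $f_i(p):=\sqrt{\mu_i^2+p^2}-\alpha p$, and set

$$
\lambda_i:=-f_i'(t)=\alpha-\frac{t}{\sqrt{\mu_i^2+t^2}}.
$$

Equation (2) says that $\sum_i\lambda_i=2\beta t$. It also gives $2\beta t\le\alpha c$, while (3) gives $c\sqrt{1-\alpha^2}\le2\beta\mu_c$. Hence

$$
t\sqrt{1-\alpha^2}\le 2\beta t\mu_c/c\le\alpha\mu_i .
$$

Squaring yields $t^2\le\alpha^2(\mu_i^2+t^2)$, that is, $\lambda_i\ge0$.

**Lower bound.** Complete $V_Y$ to $V=[V_Y\ \,V_\perp]\in O(n)$. Given $X$, define

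$$
D:=\operatorname{diag}(\mu_1,\dots,\mu_c,0,\dots,0)\in\mathbb R^{n\times n},\qquad P:=(V^\top X^\top XV)^{1/2},
$$

and write $p_i:=P_{ii}$ and $s:=\|X\|_2$. Then $\|X\|_*=\sum_ip_i$ and $0\preceq P\preceq sI$, so $0\le p_i\le s$.

The matrices $ZV$ and $\begin{bmatrix}D\\P\end{bmatrix}$ have the same Gram matrix $D^2+P^2$, so the latter has nuclear norm $\|Z\|_*$. With $l^*:=\sum_{i\le c}f_i(t)+\beta t^2$, we obtain

$$
\begin{aligned}
l(X)&\overset{(a)}{\ge}\sum_{i\le c}f_i(p_i)+(1-\alpha)\sum_{i>c}p_i+\beta s^2\\
&\overset{(b)}{\ge}\sum_{i\le c}\big(f_i(t)-\lambda_i(p_i-t)\big)+\beta s^2\\
&\overset{(c)}{\ge}\sum_{i\le c}f_i(t)-2\beta t(s-t)+\beta s^2\;=\;l^*+\beta(s-t)^2 .
\end{aligned}
$$

Here (a) is Lemma 3.1. Step (b) bounds $f_i$ by its tangent at $t$ and drops a nonnegative term. Step (c) uses $p_i\le s$, $\lambda_i\ge0$ and $\sum_i\lambda_i=2\beta t$.

**Equality.** Suppose that $X=tUV_Y^\top$ with $U\in\mathrm{St}_c(\mathbb R^d)$, which is possible since $d\ge c$. Then $P=t\operatorname{diag}(I_c,0)$, so $D^2+P^2$ is diagonal and $l(X)=l^*$. Thus $l^*$ is the minimum.

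Conversely, suppose that $l(X)=l^*$. Then $s=t$ and (b) is tight. This forces $p_i=t$ for $i\le c$, by strict convexity, and $p_i=0$ for $i>c$, since $\alpha<1$. In a positive semidefinite matrix, a zero diagonal entry makes its whole column zero. Applying this to $tI-P$ for $i\le c$ and to $P$ for $i>c$ gives $P=t\operatorname{diag}(I_c,0)$.

Since $P^2$ is the Gram matrix of $XV$, we get $XV=[\,tU\ \ 0\,]$ for some $U\in\mathrm{St}_c(\mathbb R^d)$. Therefore $X=tUV_Y^\top$. ∎

### A.3 Proof of Corollary 3.3

The proof above used the lower bound in (3) only to show that all $\lambda_i\ge0$. The smallest of these is $\lambda_c$, so $\lambda_c\ge0$ implies (4).

If $\lambda_c<0$, then $f_c'(t)>0$. For $U\in\mathrm{St}_c(\mathbb R^d)$ and small $\varepsilon\in(0,t)$, the matrix $X_\varepsilon=U\operatorname{diag}(t,\dots,t,t-\varepsilon)V_Y^\top$ satisfies

$$
l(X_\varepsilon)\le l^*+f_c(t-\varepsilon)-f_c(t)<l^*=l(tUV_Y^\top),
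$$

so (4) fails.

Finally, $\lambda_c\ge0$ is equivalent to $t\le t_0:=\alpha\mu_c/\sqrt{1-\alpha^2}$. By monotonicity, this holds exactly when the left side of (2), evaluated at $t_0$, is at least $\alpha c$. Dividing that inequality by $\alpha$ gives (5). When all $\mu_i$ are equal, each of the $c$ terms of the sum in (5) is $1$, so (5) holds. ∎
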